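\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=2.9cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{appendix}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Remark}[Th]{Remark}

\newcommand{\BP}{\mathbb P}
\newcommand{\BE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}
\title{False Discovery Control with E-values on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The e-graphical approach of \cite{hartog} controls the family-wise error rate by closing weighted averages of e-values, with weights read from a graph. The same closure is valid for every error rate based on the false discovery proportion (FDP), but it imposes exponentially many constraints. We determine for which error rates it can be computed. For a nondecreasing loss $\varphi(\FDP)$, the closure can be checked in polynomial time on all graphs if $\varphi$ is convex on $(0,1]$, and checking it is coNP-complete otherwise. Under the Small Set Expansion Hypothesis, convexity also marks the exact limit of conservative shortcuts. In particular, we give a polynomial-time true discovery bound at level $\alpha$ that retains a fraction $1-\beta/\alpha$ of the exact bound at every level $\beta<\alpha$, and under that hypothesis this fraction is optimal. We also construct a graphical approach to false discovery rate control, valid for any graph and any dependence. Its randomized version runs in polynomial time and makes at least as many discoveries as the largest set in the closure, although finding that set is NP-hard. The number of discoveries is given by a min--max formula. A deterministic version loses at most a factor of two in the level.
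\end{abstract}

\section{Introduction and Preliminaries}

\subsection{Error rates based on the false discovery proportion}

Consider hypotheses $H_1,\ldots,H_n$, and let $\mathcal H_0\subseteq[n]$ index the true ones. If we reject the set $R$ and the true nulls are those in $I$, the false discovery proportion is
\[
\FDP_I(R)=\frac{|I\cap R|}{\max(|R|,1)}.
\]
Most error rates in use have the form $\BE[\varphi(\FDP_{\mathcal H_0}(R))]$ for a nondecreasing function $\varphi$. The choice $\varphi(x)=\one\{x>0\}$ gives the family-wise error rate (FWER), $\varphi(x)=x$ gives the false discovery rate (FDR) of \cite{bh}, and $\varphi(x)=\one\{x>\gamma\}$ gives the false discovery exceedance (FDX).

For the FWER, the graphical approach \citep{bretz} lets an analyst express priorities among hypotheses by drawing a graph, and one algorithm handles every graph that might be drawn. Large structured studies, such as factorial experiments with many interactions, have the same need to express priorities, but the FWER is often too strict for them. We ask to which other error rates the approach extends.

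\subsection{Closed testing with e-values}\label{sec:closure}

Suppose that each $H_i$ comes with an e-value $e_i\ge0$, so that $\BE[e_i]\le1$ for $i\in\mathcal H_0$. We assume nothing about their dependence. Given weights $w_i(I)\ge0$ with $\sum_{i\in I}w_i(I)\le1$, put
\[
e_I=\sum_{i\in I}w_i(I)e_i,\qquad e_\emptyset=0 .
\]

\begin{Def}\label{def:cert}
A set $R\subseteq[n]$ is \emph{$\varphi$-certified} at level $\alpha$ if
\begin{equation}\label{eq:cert}
\varphi(\FDP_I(R))\le\alpha e_I\quad\text{for all }I\subseteq[n].
\end{equation}
\end{Def}

The certified sets form the e-closure of \cite{xuclosure}. Since $\BE[e_{\mathcal H_0}]\le1$, taking $I=\mathcal H_0$ shows that any rule returning a certified set has error rate at most $\alpha$. The same inequality gives $\BE[\varphi(\FDP_{\mathcal H_0}(R))/\alpha]\le1$ when $R$, $\varphi$ and $\alpha$ are all chosen after seeing the data. Validity is therefore settled. The obstacle is that \eqref{eq:cert} consists of $2^n$ inequalities.

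\subsection{The e-graphical approach}

A \emph{graph} consists of initial weights $a_j\ge0$ with $\sum_ja_j\le1$ and a nonnegative matrix $Q=(q_{jk})$ with row sums at most one. Cycles are allowed. Start a random walk at $j$ with probability $a_j$, move it according to $Q$, and kill it with the probability that is left over. The graphical weight $w_i(I)$ is the probability that the walk visits $I$ and does so first at $i$. Holm's procedure, fallback procedures and the usual gatekeeping procedures arise from particular graphs. From now on $e_I$ always has graphical weights.

\cite{hartog} introduced these local e-values and computed the resulting FWER procedure on directed acyclic graphs (DAGs). They observed that the local tests are not consonant: an intersection can be rejected while none of its members is. This makes error rates other than the FWER interesting, since they can use such evidence. In their Section 9.3 they leave open how to compute FDP bounds for a general graph with many hypotheses.

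\subsection{Our contribution: the reach of e-graphical closed testing}

We prove three results.

First, we classify the error rates for which the closure has a shortcut (Theorem~\ref{th:main}). An exact polynomial-time shortcut exists when $\varphi$ is convex on $(0,1]$, and the problem is coNP-complete for every other $\varphi$. The classification extends to conservative shortcuts, which must accept every $\varphi$-certified set but need only be valid for a smaller loss $\psi$. Such a shortcut exists when a convex function lies between $\psi$ and $\varphi$. Under the Small Set Expansion Hypothesis, the problem is NP-hard in all remaining cases. A single algorithm covers all the tractable cases.

Second, we answer the question of \cite{hartog} on FDP bounds (Theorem~\ref{th:tdp}). The exact bound is NP-hard to compute, even on two-layer gatekeeping graphs. We give a polynomial-time bound with an explicit trade-off between level and size, and show under the same hypothesis that every point of the trade-off is optimal.

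Third, we construct an FDR procedure for every graph (Theorems~\ref{th:minmax} and~\ref{th:det}). With external randomization it attains exactly the largest number of discoveries that the closure can guarantee. Without randomization it matches the best certified set at half the level, and no polynomial-time method can improve the constant $1/2$ beyond $1-\exp(-1)$ unless $\mathrm P=\mathrm{NP}$.

To our knowledge, earlier exact algorithms beyond the FWER require special structure. Symmetric local tests are treated by \cite{dobriban}, and the unweighted mean of e-values by \cite{vovkwang} for FDP bounds and by \cite{xuclosure} for the FDR. \cite{xuonline} give shortcuts for the FDR closure of two ordered weight families, one of which is the fallback chain. Graphical procedures for the $k$-FWER are developed by \cite{robertson} and in a recent preprint \citep{kfwer}, whose dynamic program covers forests but not graphs with multiple parents or cycles. \cite{sunwang} show that closures of weighted means form a complete class for FDR control with e-values, which makes their computation a central question. We credit the optimization tools where they are used. All proofs are in Appendix~\ref{sec:proofs}.

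\section{Theory of the e-graphical closure}\label{sec:theory}

In statements about computation, the graph and the e-values are rational numbers written in binary. A \emph{loss} is a nondecreasing, rational-valued function $\varphi$ on the rationals in $[0,1]$, with $\varphi(0)=0$, that can be evaluated in polynomial time. For losses and functions compared with them, \emph{convex} means convex on the rationals in $(0,1]$. A jump at zero is thus allowed, and the FWER loss is convex.

\subsection{Adjusted e-values of intersections}

For $S\subseteq[n]$, define the adjusted e-value
\[
e^*_S=\min_{I\supseteq S}e_I .
\]
For singletons this is the adjusted e-value of \cite{hartog}. The map $I\mapsto e_I$ is in general neither monotone nor submodular. The adjustment has both properties.

\begin{Lemma}\label{lem:sub}
For every graph, $e^*_\emptyset=0$, and $S\mapsto e^*_S$ is nondecreasing and submodular:
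\[
e^*_{S\cup T}+e^*_{S\cap T}\le e^*_S+e^*_T .
\]
Each value $e^*_S$ can be computed in polynomial time.
\end{Lemma}

The reason is that $e^*_S$ is the value of an optimal stopping problem in which the walk is forced to stop on $S$. We use the lemma as a tool, and its ingredients are familiar. Graphical weights are the choice probabilities of the Markov chain choice model, whose optimization by linear programming is in \cite{blanchet}. The inequality resembles the strong subadditivity of capacities \citep{choquet}, and \cite{barre} prove its counterpart for revenue maximization under the multinomial logit model. Our proof uses the closure properties behind deep submodular functions \citep{bilmes}.

We will repeatedly use the fact that a rational submodular function which can be evaluated in polynomial time can be minimized in polynomial time \citep{gls}. The same holds for minimization over the sets containing a given element.

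\subsection{The convex profile}

Fix a set $R$ of size $r\ge1$. Its \emph{profile} is
\begin{equation}\label{eq:profile}
h_R(k)=\min\{e_I:|I\cap R|\ge k\}=\min\{e^*_S:S\subseteq R,\ |S|=k\},\qquad k\in[r].
\end{equation}
This is the evidence against the claim that $R$ contains at least $k$ nulls. Up to indexing it is the discovery e-vector of \cite{vovkwang}. Since losses are nondecreasing,
\begin{equation}\label{eq:certprofile}
R\text{ is $\varphi$-certified at level }\alpha
\iff \alpha h_R(k)\ge\varphi(k/r)\ \text{ for all }k\in[r].
\end{equation}
The \emph{convex profile} $\check h_R$ is the largest convex function on $[1,r]$ that lies below $h_R$ at the integers. Algorithm~\ref{alg:profile} computes it by the parametric search of \cite{eisner}. See \cite{nagano} for a closely related treatment of submodular minimization under size constraints.

\begin{algorithm}[ht]
\textit{Input:} A graph, e-values $\{e_i\}_{i=1}^n$, and a set $R$ of size $r$\;
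\textit{Initialize:} Record $h_R(1)=\min_{i\in R}e^*_{\{i\}}$ and $h_R(r)=e^*_R$. If $r>1$, call Refine$(1,r)$\;
\textit{Refine$(k_1,k_2)$:} Put $\lambda=(h_R(k_2)-h_R(k_1))/(k_2-k_1)$, and find a nonempty $S\subseteq R$ minimizing $e^*_S-\lambda|S|$. If the minimum is below $h_R(k_1)-\lambda k_1$, record $h_R(|S|)=e^*_S$ and call Refine$(k_1,|S|)$ and Refine$(|S|,k_2)$\;
\textit{Output:} The linear interpolation of the recorded values.
\caption{Convex profile}\label{alg:profile}
\end{algorithm}

\begin{Lemma}\label{lem:profile}
Algorithm~\ref{alg:profile} returns $\check h_R$ in polynomial time.
\end{Lemma}

\subsection{Which error rates have a shortcut}

Shortcuts for closed testing are often allowed to be conservative. The next definition measures by how much.

\begin{Def}
Let $\psi\le\varphi$ be losses and fix a level $\alpha$. A \emph{$(\varphi,\psi)$-shortcut} is a polynomial-time algorithm that takes a graph, e-values and a nonempty set $R$, accepts whenever $R$ is $\varphi$-certified, and accepts only if $R$ is $\psi$-certified.
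\end{Def}

Thus $\psi$ is the loss for which the shortcut is valid, and $\varphi$ describes the exact closure whose power it must match. The case $\psi=\varphi$ is an exact shortcut. The case $\varphi=2\psi$ allows the shortcut to lose a factor of two in the level. Our main result treats all pairs.

\begin{Th}\label{th:main}
Fix a rational $\alpha\in(0,1)$ and losses $\psi\le\varphi$.
\begin{enumerate}
\item[(i)] Suppose that a convex function $\chi$ satisfies $\psi\le\chi\le\varphi$ on $(0,1]$. Then the rule
\begin{equation}\label{eq:rule}
\text{accept }R\iff\alpha\check h_R(k)\ge\psi(k/r)\ \text{ for all }k\in[r]
\end{equation}
is a $(\varphi,\psi)$-shortcut.
\item[(ii)] Suppose that there is no such $\chi$. Under the Small Set Expansion Hypothesis, it is NP-hard to distinguish sets that are $\varphi$-certified from sets that are not $\psi$-certified. There is then no $(\varphi,\psi)$-shortcut unless $\mathrm P=\mathrm{NP}$.
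\item[(iii)] Without any hypothesis, deciding whether $R$ is $\varphi$-certified is in $\mathrm P$ if $\varphi$ is convex, and is $\mathrm{coNP}$-complete if it is not.
\end{enumerate}
The hardness statements hold already for DAGs with two layers.
\end{Th}

The Small Set Expansion Hypothesis (SSEH) of \cite{raghavendra} is an unproved conjecture in complexity theory. It asserts that for every $\eta>0$ there is a $\delta>0$ for which the following two kinds of regular weighted graphs are NP-hard to tell apart: those in which some set containing a fraction $\delta$ of the vertices has edge expansion at most $\eta$, and those in which every such set has expansion at least $1-\eta$. We use it only through a result of \cite{manurangsi}, quoted in the appendix.

By part (iii), the FWER, the FDR, the higher moments of the FDP and the expected excess $\BE[(\FDP-\gamma)_+]$ have exact shortcuts on every graph. One run of Algorithm~\ref{alg:profile} settles all of them, at all levels, for the given $R$. The FDX is hard for every rational $\gamma\in(0,1)$, and so is the capped rate $\BE[\min(\FDP,\gamma)]$. By parts (i) and (ii), under SSEH and $\mathrm P\ne\mathrm{NP}$, the rule \eqref{eq:rule} is a $(\varphi,\psi)$-shortcut whenever any algorithm is.

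\begin{Remark}
The two-layer graphs in the proof are parallel gatekeeping designs, in which each primary hypothesis splits its weight evenly among some secondary hypotheses. The hardness is not caused by the weight that these designs waste. It persists for strongly connected graphs in which $a$ and all rows of $Q$ sum to one (Lemma~\ref{lem:cover}).
\end{Remark}

\section{Post-hoc bounds on true discoveries}\label{sec:tdp}

The closed testing bound of \cite{goeman} is
\[
\ell_\alpha(R)=\min\{|R\setminus I|:\alpha e_I<1\}
=r-\max\{k\in[r]:\alpha h_R(k)<1\},
\]
where $\max\emptyset=0$. On the event $\alpha e_{\mathcal H_0}<1$, which has probability at least $1-\alpha$, every set $R$ contains at least $\ell_\alpha(R)$ false nulls. We replace the profile by the convex profile and define
\[
\check\ell_\alpha(R)=r-\max\{k\in[r]:\alpha\check h_R(k)<1\}.
\]

\begin{Th}\label{th:tdp}
\begin{enumerate}
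\item[(i)] The bound $\check\ell_\alpha(R)$ can be computed in polynomial time on every graph, and for all $0<\beta\le\alpha$,
\begin{equation}\label{eq:tradeoff}
\Bigl(1-\frac\beta\alpha\Bigr)\ell_\beta(R)\le\check\ell_\alpha(R)\le\ell_\alpha(R).
\end{equation}
\item[(ii)] For each rational $\alpha\in(0,1)$, computing $\ell_\alpha(R)$ is NP-hard.
\item[(iii)] Fix rationals $0<\beta\le\alpha<1$ and $c>1-\beta/\alpha$. Under SSEH, no polynomial-time algorithm always returns a number $L$ with $c\,\ell_\beta(R)\le L\le\ell_\alpha(R)$, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
Parts (ii) and (iii) hold already for DAGs with two layers.
\end{Th}

The upper bound in \eqref{eq:tradeoff} shows that $\check\ell_\alpha$ is valid simultaneously over $R$. If the $e_i$ are e-processes in a common filtration, Ville's inequality applied to $e_{\mathcal H_0}$ makes it valid simultaneously over time as well.

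The case $\beta=\alpha$ of part (iii) rules out any constant-factor approximation at a fixed level. Part (i) shows that the difficulty is much milder on the scale of evidence. After all e-values have grown by a factor of ten, the fast bound reports at least $90\%$ of what the exact bound reported before.

\begin{Remark}
Let $U$ be an independent uniform variable on $(0,1)$. The randomized Markov inequality \citep{ramdasmanole} gives $\BP(\alpha e_{\mathcal H_0}\ge U)\le\alpha$, so $\check\ell_{\alpha/U}$ is valid at level $\alpha$. By \eqref{eq:tradeoff}, which holds for all positive levels, it is at least $(1-U)\ell_\alpha(R)$ for every $R$.
\end{Remark}

\section{Graphical e-BH}\label{sec:fdr}

Theorem~\ref{th:main} lets us check a proposed rejection set. A procedure must also find one. In this section $\varphi(x)=x$, ``certified'' refers to this loss, and $k^*_\alpha$ is the largest size of a set certified at level $\alpha$. We write $y(S)=\sum_{i\in S}y_i$.

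\subsection{A min--max formula for the number of discoveries}

Let the rejection set depend on the data and on an independent uniform variable $U$. We call the random set $R$ \emph{certified on average} if
\begin{equation}\label{eq:avg}
\BE_U[\FDP_I(R)]\le\alpha e_I\quad\text{for all }I\subseteq[n],
\end{equation}
where the data are held fixed. Taking $I=\mathcal H_0$ shows that its FDR is at most $\alpha$. Every certified set is certified on average. Randomized versions of the e-BH procedure of \cite{wangramdas} are studied by \cite{xuramdas} and \cite{bose}, and are related to a generalized closure principle by \cite{bai}.

If the nulls are those in $I$, then at most $n-|I|$ discoveries are correct. A rule that always makes $k$ discoveries therefore needs $\alpha e_I\ge1-(n-|I|)/k$, and so cannot exceed
\begin{equation}\label{eq:khat}
\hat k_\alpha=\left\lfloor\min_{I:\ \alpha e_I<1}\frac{n-|I|}{1-\alpha e_I}\right\rfloor .
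\end{equation}
The choice $I=\emptyset$ gives $\hat k_\alpha\le n$. We show that on every graph this counting argument is the only obstruction. Algorithm~\ref{alg:fill} assigns rejection probabilities by the polymatroid greedy method of \cite{edmonds}.

\begin{algorithm}[ht]
\textit{Input:} A graph, e-values, a level $\alpha$, an integer $k$, and an ordering of $[n]$\;
\textit{Initialize:} $y_i=0$ for all $i$\;
\textit{Iterate:} For each $i$ in order, compute $t=\min_{S\ni i}\{\alpha k e^*_S-y(S)\}$. In the randomized version set $y_i=\min\{1,\,t,\,k-y([n])\}$. In the deterministic version set $y_i=\one\{t\ge1\}$\;
\textit{Output:} $\{y_i\}_{i=1}^n$.
\caption{Allocation step of graphical e-BH}\label{alg:fill}
\end{algorithm}

\emph{Randomized graphical e-BH} runs the randomized version with $k=\hat k_\alpha$. It then lays half-open intervals of lengths $y_1,\ldots,y_n$ end to end, starting at zero, and rejects $H_i$ if the $i$th interval contains a point of $U+\mathbb Z$. This last step is systematic sampling \citep{madow}. The ordering may depend on the data in any way, but not on $U$.

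\begin{Th}\label{th:minmax}
For every graph and all e-values,
\[
\max\{k:\text{some $R$ with $|R|\ge k$ almost surely is certified on average}\}=\hat k_\alpha .
\]
Randomized graphical e-BH runs in polynomial time, is certified on average, and rejects exactly $\hat k_\alpha\ge k^*_\alpha$ hypotheses. If the ordering begins with a certified set $R_0$, all of $R_0$ is rejected.
\end{Th}

The randomization affects which hypotheses are rejected, but not how many. By \eqref{eq:khat}, $\hat k_\alpha\ge1$ exactly when $e_{[n]}\ge1/\alpha$. Thus the procedure makes a discovery whenever the global null is rejected, despite the lack of consonance. More generally, $\hat k_\alpha\ge\ell_\alpha([n])$.

\subsection{A deterministic procedure}

Let $G_k=\{i:y_i=1\}$ be the output of the deterministic version of Algorithm~\ref{alg:fill}. \emph{Deterministic graphical e-BH} is the step-up rule that rejects $G_k$ for the largest $k\in\{0,\ldots,n\}$ with $|G_k|\ge k$.

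\begin{Th}\label{th:det}
\begin{enumerate}
\item[(i)] For every graph and every ordering, deterministic graphical e-BH runs in polynomial time and returns a set that is certified at level $\alpha$ and has at least $k^*_{\alpha/2}$ elements. If the ordering begins with a set $R_0$ certified at level $\alpha$, all of $R_0$ is rejected.
\item[(ii)] Fix rationals $\alpha\in(0,1)$ and $c\in(1-\exp(-1),1]$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a set that is certified at level $\alpha$ and has at least $k^*_{c\alpha}$ elements, even on DAGs with two layers.
\end{enumerate}
\end{Th}

The case $c=1$ says that finding a largest certified set is NP-hard. Randomization therefore has a computational role here in addition to its usual effect on power.

\subsection{Comparing graphical e-BH with existing procedures}

Let $F=\{i:\alpha e^*_{\{i\}}\ge1\}$ be the FWER rejection set of \cite{hartog}. Let $W$ be the rejection set of weighted e-BH, that is, the largest set with $\alpha a_ie_i\ge1/|W|$ for all $i\in W$. The union $F\cup W$ is certified. Indeed, if $I$ meets $F$ then $\alpha e_I\ge1$, and otherwise
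\[
\alpha e_I\ge\alpha\sum_{i\in I}a_ie_i\ge\FDP_I(W)\ge\FDP_I(F\cup W).
\]
With $F\cup W$ placed first, both versions of graphical e-BH reject everything that either of these procedures rejects.

The gain can be as large as possible. Take the fixed-sequence graph, for which $e_I=e_{\min I}$, with $n\ge2$ and $\alpha e_i=(n-i+1)/n$. Then $[n]$ is certified, so both versions reject all $n$ hypotheses, whereas $F=\{1\}$. Closed e-BH with the unweighted mean \citep{xuclosure} rejects nothing, since the mean of all the e-values is below $1/\alpha$. Weighted e-BH rejects at most $H_1$ for any choice of weights, because a nonempty $W$ must satisfy
\[
1\ge\sum_{i\in W}a_i\ge\frac1{|W|}\sum_{i\in W}\frac1{\alpha e_i}.
\]

\section{Conclusion and discussion}

The e-graphical approach extends exactly, in polynomial time, to every error rate that is convex in the FDP away from zero, and to no other FDP-based error rate unless $\mathrm P=\mathrm{NP}$. For the FDR we obtain a full procedure with an exact optimality property. For tail probabilities of the FDP we obtain a conservative bound whose worst-case guarantee is optimal under SSEH.

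\subsection{Gaps that remain}

We do not know the best constant in Theorem~\ref{th:det}, which lies between $1/2$ and $1-\exp(-1)$. Theorems~\ref{th:main}(ii) and~\ref{th:tdp}(iii) depend on SSEH, while the other hardness results do not. All of them are worst-case statements over graphs, and they leave room for exact FDP bounds on special graphs, such as that of Holm's procedure.

\subsection{Implementation}

Our algorithms call general routines for linear programming and submodular minimization. We have not optimized their running time or studied their power by simulation. The guarantees of our algorithms use the graph only through Lemma~\ref{lem:sub}, so they apply to any family of local e-values for which that lemma holds.

\begin{appendices}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of results in Section \ref{sec:theory}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sub}}]
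Monotonicity and $e^*_\emptyset=0$ follow from the definition. Let $e_j^{(I)}$ be the expected e-value at the first vertex of $I$ visited by the walk started at $j$, counting zero if there is none. Then $e_I=\sum_ja_je_j^{(I)}$. Consider the system
\begin{equation}\label{eq:super}
u_j\ge e_j\quad(j\in I),\qquad u_j\ge(Qu)_j\quad(j\notin I).
\end{equation}
The vector $e^{(I)}$ satisfies it with equality. It is also the smallest nonnegative solution, since by induction on $t$ any such solution dominates the expected e-value collected within $t$ steps.

For $u\ge0$ define the monotone, continuous map
\begin{equation}\label{eq:bellman}
(T_Su)_j=\min\bigl\{e_j,\ e_j\one\{j\in S\}+(Qu)_j\bigr\}.
\end{equation}
The iterates $T_S^t0$ increase to a fixed point $v^S$, which lies below every $u\ge0$ with $T_Su\le u$. If $I\supseteq S$, then $T_Se^{(I)}\le e^{(I)}$, and hence $v^S\le e^{(I)}$. Conversely, $I^*=\{j:v_j^S=e_j\}$ contains $S$, and $v^S_j=(Qv^S)_j$ for $j\notin I^*$. Thus $v^S$ solves \eqref{eq:super} for $I^*$, so $e^{(I^*)}\le v^S$. It follows that
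\begin{equation}\label{eq:value}
e^*_S=\sum_ja_jv^S_j .
\end{equation}

The class of nondecreasing submodular set functions is closed under nonnegative linear combinations, under taking the minimum with a constant, and under pointwise limits. By \eqref{eq:bellman} and induction on $t$, it contains each function $S\mapsto(T_S^t0)_j$. By \eqref{eq:value} it contains $S\mapsto e^*_S$.

To compute $v^S$, let $A\supseteq S$ be the set of vertices from which $S$ can be reached. All iterates vanish off $A$, so $v^S$ satisfies the linear constraints
\[
0\le u_j\le e_j\quad(j\in[n]),\qquad u_j\le(Qu)_j\quad(j\notin S),\qquad u_j=0\quad(j\notin A).
\]
Let $u$ be any solution and put $d=(u-v^S)_+$. Then $d$ vanishes on $I^*\supseteq S$ and off $A$, and $d\le Qd$. So $d_j$ is at most $\max_kd_k$ times the probability that the walk from $j$ stays in $A\setminus S$ for $t$ steps. This probability tends to zero, because $S$ can be reached from every vertex of $A$. Hence $u\le v^S$. Therefore $v^S$ is the unique maximizer of $\sum_ju_j$ under these constraints, and linear programming finds it in polynomial time.
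\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:profile}}]
By Lemma~\ref{lem:sub}, the function $e^*_S-\lambda|S|$ is submodular. We minimize it over nonempty $S\subseteq R$ by forcing each element of $R$ into $S$ in turn. If $S$ is a minimizer, then $h_R(|S|)=e^*_S$, and the line of slope $\lambda$ through $(|S|,e^*_S)$ lies below $h_R$. Hence $\check h_R(|S|)=h_R(|S|)$. The two functions also agree at $1$ and $r$, so they agree at every recorded point.

Consider a call Refine$(k_1,k_2)$ and the line through the two recorded points. By convexity, $\check h_R$ is on or below this line on $[k_1,k_2]$, and on or above it outside $(k_1,k_2)$. If no new point is found, the line lies below $h_R$, so it equals $\check h_R$ on $[k_1,k_2]$. Otherwise the new point is strictly below the line, which forces $k_1<|S|<k_2$. The recursion therefore ends after at most $2r$ calls and returns $\check h_R$.
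\end{proof}

The lower bounds need two more lemmas. A \emph{coverage function} on a finite set $V$ is a function of the form $S\mapsto\sum_{u=1}^M\omega_u\one\{S\cap N_u\ne\emptyset\}$, with rational $\omega_u\ge0$ and $N_u\subseteq V$. Terms with $N_u=\emptyset$ are discarded.

\begin{Lemma}\label{lem:cover}
Given a coverage function on $V$, one can construct in polynomial time a two-layer DAG, on $V$ and $M$ new vertices $u=1,\ldots,M$, and e-values such that
\[
e^*_S=\sum_{u=1}^M\omega_u\one\{S\cap(N_u\cup\{u\})\ne\emptyset\}
\]
for every set $S$ of vertices. With one more vertex, the same values are obtained on a strongly connected graph in which $a$ and all rows of $Q$ sum to one.
\end{Lemma}

\begin{proof}
Give the new vertex $u$ the weight $a_u=1/M$, the e-value $e_u=M\omega_u$, and edges $q_{ui}=1/|N_u|$ for $i\in N_u$. Give each $i\in V$ weight zero, no outgoing edges, and the e-value $e_i=|V|\max_ue_u$. By \eqref{eq:bellman}, $v_i^S=e_i\one\{i\in S\}$ for $i\in V$. Since $q_{ui}e_i\ge e_u$ for $i\in N_u$, we get $v_u^S=e_u$ if $S$ meets $N_u\cup\{u\}$, and $v_u^S=0$ otherwise. Now apply \eqref{eq:value}.

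For the last claim, add a vertex with initial weight zero and e-value zero. Send every $i\in V$ to it, and send it uniformly to all other vertices. Its coordinate of $v^S$ is always zero, so the other coordinates do not change.
\end{proof}

The \emph{density} of a subset is its size divided by that of the ambient set. We use Lemma~9 of \cite{manurangsi}, which states the following. Under SSEH, for every $\delta>0$ it is NP-hard to distinguish bipartite graphs with two sides of equal size that contain a complete bipartite subgraph with density at least $1/2-\delta$ on each side from those that contain none with density at least $\delta$ on each side. The next lemma replaces $1/2$ by any proportion.

\begin{Lemma}\label{lem:gap}
Assume SSEH, and fix $\theta,\epsilon\in(0,1)$ and a positive integer $N$. Given a coverage function $\cov$ on a set $B$ whose size is a multiple of $N$, it is NP-hard to distinguish the following cases.
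\begin{enumerate}
\item[(a)] Some $T\subseteq B$ of density at least $\theta$ has $\cov(T)\le\theta+\epsilon$.
\item[(b)] Every $T\subseteq B$ of density at least $\epsilon$ has $\cov(T)\ge1-\epsilon$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose a dyadic number $\theta_0=j/2^t$ with $\theta<\theta_0<\min(1,\theta+\epsilon/2)$, and $\delta>0$ with $t\delta\le\theta_0-\theta$. Let $\mathcal U\subseteq\{0,1\}^t$ consist of the $j$ strings with the largest binary values. It is closed under changing zeros to ones. Let $\mu(p)$ be its probability under independent Bernoulli$(p)$ coordinates. Then $\mu(1/2)=\theta_0$, and the monotone coupling shows that $\mu$ is nondecreasing and $t$-Lipschitz.

Take an instance of Manurangsi's problem with sides $L,L'$, and let $\Gamma$ be its bipartite complement. Join $x\in L^t$ to $x'\in(L')^t$ if $x_s$ and $x'_s$ are adjacent in $\Gamma$ for every $s$. Put $B=L^t$, and let $\cov(T)$ be the density of the set of neighbors of $T$. This is a coverage function of polynomial size, since $t$ is a constant.

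In the first case of Manurangsi's problem, some $X\subseteq L$ of density at least $1/2-\delta$ has all its $\Gamma$-neighbors in a set $Y\subseteq L'$ of density at most $1/2+\delta$. Let $T$ consist of those $x$ for which $(\one\{x_s\in X\})_{s\le t}\in\mathcal U$. Its density is at least $\theta_0-t\delta\ge\theta$. A neighbor $x'$ of $x\in T$ has $\one\{x'_s\in Y\}\ge\one\{x_s\in X\}$ for all $s$, and so $(\one\{x'_s\in Y\})_{s\le t}\in\mathcal U$. Hence $\cov(T)\le\theta_0+t\delta\le\theta+\epsilon$, which is (a).

In the second case, any two subsets of $L$ and $L'$ of density at least $\delta$ are joined by an edge of $\Gamma$. We claim that any two subsets of $L^s$ and $(L')^s$ of density at least $s\delta$ are joined by an edge of the $s$-fold product. Suppose this holds for $s-1\ge1$. For each of the two subsets, the first coordinates whose fiber has density at least $(s-1)\delta$ form a set of density at least $\delta$. Pick two adjacent such coordinates and apply the induction hypothesis to their fibers. This proves the claim. If $T$ has density at least $\epsilon\ge t\delta$, its non-neighbors therefore have density below $t\delta$, which gives (b).

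Finally, replace each element of $B$ by $N$ identical copies. This preserves (a). It also preserves (b), because a set of copies projects onto a set of at least the same density.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\emph{Part (i).} The rule runs in polynomial time by Lemma~\ref{lem:profile}. If it accepts, then $R$ is $\psi$-certified by \eqref{eq:certprofile} and $h_R\ge\check h_R$. If $R$ is $\varphi$-certified, the linear interpolation of the values $\chi(k/r)/\alpha$, $k\in[r]$, is a convex function below $h_R$. It is therefore below $\check h_R$, and the rule accepts because $\psi\le\chi$.

\medskip
\emph{A common construction for (ii) and (iii).} Suppose that no convex function lies between $\psi$ and $\varphi$. For rational $y\in(0,1]$, let $\check\varphi(y)$ be the infimum of $\sum_jp_j\varphi(x_j)$ over all finite convex combinations $y=\sum_jp_jx_j$ of rationals in $(0,1]$. This function is convex and lies below $\varphi$, so $\check\varphi(y)<\psi(y)$ for some $y$. Take a combination with value below $\psi(y)$, and pass to the lower convex hull of its points $(x_j,\varphi(x_j))$. Since $\psi(y)\le\varphi(y)$, we obtain rationals $0<x<y<z\le1$ with
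\begin{equation}\label{eq:triple}
\psi(y)>\varphi(x)+\theta\,(\varphi(z)-\varphi(x)),\qquad\theta=\frac{y-x}{z-x}.
\end{equation}
These numbers depend only on the losses.

Let $x_0\in(0,z)$ be a fixed rational, let $\kappa\ge0$, and let $F$ be a coverage function on a nonempty set $B$. If $|B|$ is a multiple of a suitable constant, we can form a disjoint union $R=A\cup B\cup C$ of size $r$ with
\[
|A|=x_0r,\qquad|B|=(z-x_0)r,\qquad|C|=(1-z)r.
\]
Lemma~\ref{lem:cover} gives a two-layer DAG and e-values such that, for $S\subseteq R$,
\[
\alpha e^*_S=\kappa\one\{S\ne\emptyset\}+F(S\cap B)+\varphi(1)\one\{S\cap C\ne\emptyset\}.
\]
Let $\xi$ be either $\varphi$ or $\psi$. By \eqref{eq:profile} and \eqref{eq:certprofile}, $R$ is $\xi$-certified exactly when $\alpha e^*_S\ge\xi(|S|/r)$ for all nonempty $S\subseteq R$. This holds automatically if $S$ meets $C$. Adding all of $A$ to a nonempty $S$ leaves $e^*_S$ unchanged and cannot decrease the loss. As $A$ is nonempty, we conclude that
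\begin{equation}\label{eq:gadget}
R\text{ is $\xi$-certified}\iff
\kappa+F(T)\ge\xi\Bigl(x_0+(z-x_0)\frac{|T|}{|B|}\Bigr)\quad\text{for all }T\subseteq B.
\end{equation}

\medskip
\emph{Part (ii).} By \eqref{eq:triple}, we can choose a rational $x_0\in(0,x)$ close to $x$, and then a small rational $\epsilon>0$, so that with $\theta'=(y-x_0)/(z-x_0)$,
\[
x_0+\epsilon(z-x_0)\le x,\qquad
\varphi(x)+\frac{\theta'+\epsilon}{1-\epsilon}\,(\varphi(z)-\varphi(x))<\psi(y).
\]
Take an instance of Lemma~\ref{lem:gap} with parameters $\theta'$ and $\epsilon$, and use the construction with
\[
\kappa=\varphi(x),\qquad F=\frac{\varphi(z)-\varphi(x)}{1-\epsilon}\,\cov .
\]
In case (a), the set $T$ has $\kappa+F(T)<\psi(y)$, while the argument of $\xi$ in \eqref{eq:gadget} is at least $y$. So $R$ is not $\psi$-certified. In case (b), consider any $T\subseteq B$. If its density is below $\epsilon$, the argument is at most $x$, and $\kappa+F(T)\ge\varphi(x)$. Otherwise the argument is at most $z$, and $\kappa+F(T)\ge\varphi(z)$. So $R$ is $\varphi$-certified. This proves (ii).

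\medskip
\emph{Part (iii).} The convex case is part (i) with $\psi=\chi=\varphi$. The problem is always in coNP, because a set $S\subseteq R$ with $\alpha e^*_S<\varphi(|S|/r)$ can be verified in polynomial time. Let $\varphi$ be nonconvex, so that \eqref{eq:triple} holds with $\psi=\varphi$. We reduce from the NP-complete clique problem in three steps.

\emph{Step 1: avoiding a jump of $\varphi$ at the left endpoint.} Let $3\eta>0$ be the difference of the two sides of the inequality \eqref{eq:triple}. Let $x_1<x_2<\cdots$ be positive rationals tending to $x$. The sequence $\varphi(x_j)$ is nondecreasing and bounded by $\varphi(x)$. Hence for large $j$ we have $\varphi(x_{j+1})-\varphi(x_j)\le\eta$, and the triple $(x_j,y,z)$ satisfies \eqref{eq:triple} with difference at least $2\eta$. Fix such a $j$, and put $x_0=x_j$ and
\[
s=\varphi(z)-\varphi(x_0),\qquad\theta'=\frac{y-x_0}{z-x_0},\qquad
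D(t)=\varphi(x_0+t(z-x_0))-\varphi(x_0)-st.
\]
Then $D(\theta')\ge2\eta$ and $D(t)\le s(1-t)$, which imply $s\ge\eta$. Also $D(t)\le\eta$ whenever $x_0+t(z-x_0)\le x_{j+1}$. So there is a constant $\delta>0$ such that $D(t)\le\eta$ for all rational $t$ in $[0,\delta]\cup[1-\delta,1]$.

\emph{Step 2: finding a critical size.} We are given an undirected graph on $m_0$ vertices and an integer $q$ with $2\le q\le m_0$, and must decide whether there is a clique of size $q$. Choose an integer $m\ge m_0/\delta$, with $m=O(m_0)$, such that $\theta'm$ is an integer and $|B|=m$ is allowed in the construction. Compute
\[
g_k=D(k/m)-\eta\,\frac{k(m-k)}{m^2},\qquad k=0,\ldots,m.
\]
Let $b$ be the maximum of these numbers and $k_0$ the smallest maximizer. Since $b\ge g_{\theta'm}\ge2\eta-\eta/4>\eta$, we have $\delta m<k_0<(1-\delta)m$. Put
\[
b'=\max\Bigl\{b-\frac{2\eta}{m^2},\ \max_{k:\,g_k<b}g_k\Bigr\}.
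\]
Then $0=g_0\le b'<b$.

Add $k_0-q$ vertices to the given graph, adjacent to each other and to all the original vertices. Then add isolated vertices until there are $m$ in total. This is possible because $k_0\ge m_0$ and $m-k_0\ge m_0$. Call the new vertex set $B$. The new graph has a clique of size $k_0$ exactly when the original has one of size $q$.

\emph{Step 3: the coverage function.} For $T\subseteq B$ define
\[
F(T)=\sum_{i\in T}\Bigl(\frac sm+\eta\,\frac{m-1-2\deg(i)}{m^2}\Bigr)
+\frac{2\eta}{m^2}\,\#\{\text{edges that meet }T\}.
\]
Each bracket is nonnegative because $s\ge\eta$, so $F$ is a coverage function. Let $k=|T|$, and let $\nu(T)$ be the number of nonadjacent pairs in $T$. The number of edges that meet $T$ is $\sum_{i\in T}\deg(i)-\binom k2+\nu(T)$. Therefore
\[
F(T)=\frac{sk}m+\eta\,\frac{k(m-k)+2\nu(T)}{m^2}.
\]
Use the construction with this $F$ and $\kappa=\varphi(x_0)+b'$. The inequality in \eqref{eq:gadget} becomes
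\[
b'+\frac{2\eta}{m^2}\,\nu(T)\ge g_{|T|}.
\]
By the choice of $b'$, it fails exactly when $g_{|T|}=b$ and $\nu(T)=0$. Since $k_0$ is the smallest maximizer, such a $T$ exists exactly when there is a clique of size $k_0$. So $R$ is $\varphi$-certified if and only if the original graph has no clique of size $q$. All steps take polynomial time, which completes the proof.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:tdp}}

\begin{proof}[\textbf{Proof of Theorem \ref{th:tdp}}]
\emph{Part (i).} The running time follows from Lemma~\ref{lem:profile}, and the upper bound from $\check h_R\le h_R$. The lower bound is an averaging argument of the kind used for graph cuts by \cite{hayrapetyan}. Let $k=r-\check\ell_\alpha(R)$. If $k=0$ there is nothing to prove. Otherwise $\check h_R(k)<1/\alpha$, and there is a random variable $K$, taking at most two values in $[r]$, with $\BE K=k$ and $\BE h_R(K)=\check h_R(k)$. For every $j\in[r]$,
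\[
r-j\ge\ell_\beta(R)\,(1-\beta h_R(j)).
\]
Indeed, if $\beta h_R(j)<1$ then $r-j\ge\ell_\beta(R)$, and otherwise the right side is at most zero. Substituting $j=K$ and taking expectations gives $\check\ell_\alpha(R)\ge\ell_\beta(R)(1-\beta/\alpha)$.

\emph{Part (ii).} For the nonconvex loss $\varphi(x)=\one\{x>1/2\}$, the set $R$ is $\varphi$-certified exactly when $\ell_\alpha(R)\ge r/2$. Apply Theorem~\ref{th:main}(iii).

\emph{Part (iii).} Decreasing $c$ only makes the task easier, so assume that $c<1$ and that $c$ is rational. Put
\[
\varphi(x)=\frac\alpha\beta\,\one\{x>1/2\},\qquad\psi(x)=\one\{x>1-c/2\}.
\]
Then $\psi\le\varphi$. At level $\alpha$, the set $R$ is $\varphi$-certified exactly when $\ell_\beta(R)\ge r/2$, and $\psi$-certified exactly when $\ell_\alpha(R)\ge cr/2$. Accepting when $L\ge cr/2$ would thus be a $(\varphi,\psi)$-shortcut. A convex $\chi\le\varphi$ satisfies $\chi(x)\le(\alpha/\beta)(2x-1)$ on $[1/2,1]$. As $x$ decreases to $1-c/2$, this bound tends to $(\alpha/\beta)(1-c)<1$, whereas $\psi(x)=1$. So no convex function lies between $\psi$ and $\varphi$, and Theorem~\ref{th:main}(ii) applies.
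\end{proof}

\subsection{Proofs of results in Section \ref{sec:fdr}}

In either version of Algorithm~\ref{alg:fill}, define the slack
\[
\sigma(S)=\alpha ke^*_S-y(S).
\]
It is submodular, vanishes on $\emptyset$, and can only decrease as the algorithm runs. It stays nonnegative, because each step sets $y_i\le t$. Consequently
\begin{equation}\label{eq:subadd}
\sigma(S\cup T)\le\sigma(S)+\sigma(T)\quad\text{for all }S,T\subseteq[n].
\end{equation}

We also record what happens when the ordering begins with a certified set $R_0$ and $k\ge|R_0|$. For every $I\supseteq S$ we have $|S\cap R_0|\le|I\cap R_0|\le\alpha|R_0|e_I$. Hence $|S\cap R_0|\le\alpha ke^*_S$ for all $S$. While the elements of $R_0$ are being processed, we therefore have $t\ge1$ and $k-y([n])\ge1$, so both versions give
\begin{equation}\label{eq:seed}
y_i=1\quad\text{for all }i\in R_0 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{th:minmax}}]
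By \eqref{eq:khat}, an integer $k\ge0$ satisfies $k\le\hat k_\alpha$ exactly when
\begin{equation}\label{eq:count}
\alpha ke_I+n-|I|\ge k\quad\text{for all }I\subseteq[n].
\end{equation}
If $|R|\ge k\ge1$, then $\FDP_I(R)\ge1-(n-|I|)/k$. So \eqref{eq:avg} implies \eqref{eq:count}. This shows that the maximum in the theorem is at most $\hat k_\alpha$, and in particular that $k^*_\alpha\le\hat k_\alpha$.

Now let $k=\hat k_\alpha$, which we may assume to be positive. Applying \eqref{eq:count} to a set $I\supseteq S$ with $e_I=e^*_S$ gives
\begin{equation}\label{eq:countstar}
\alpha ke^*_S+n-|S|\ge k\quad\text{for all }S\subseteq[n].
\end{equation}
Suppose that the algorithm ends with $y([n])<k$. Then the term $k-y([n])$ never attained the minimum defining $y_i$. So each $i$ either has $y_i=1$ or belongs to a set whose final slack is zero. Let $T$ be the union of all sets with zero final slack. By \eqref{eq:subadd}, $\sigma(T)=0$. Then \eqref{eq:countstar} gives
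\[
y([n])=y(T)+n-|T|=\alpha ke^*_T+n-|T|\ge k,
\]
a contradiction. Hence $y([n])=k$.

The intervals therefore partition $[0,k)$, which contains $k$ points of $U+\mathbb Z$. The $i$th interval has length $y_i\le1$, so it contains one point with probability $y_i$ and none otherwise. Exactly $k$ hypotheses are rejected, and
\[
\BE_U[\FDP_I(R)]=\frac{y(I)}k\le\alpha e^*_I\le\alpha e_I .
\]
A certified set $R_0$ has $|R_0|\le\hat k_\alpha$, so \eqref{eq:seed} shows that it is rejected if placed first.

It remains to check the running time. For $k\in[n]$, condition \eqref{eq:count} says that $\alpha h_{[n]}(j)\ge1-(n-j)/k$ for all $j\in[n]$. The right side is affine in $j$, so $h_{[n]}$ can be replaced by $\check h_{[n]}$, and Lemma~\ref{lem:profile} yields $\hat k_\alpha$. Algorithm~\ref{alg:fill} then makes $n$ submodular minimizations. Each $y_i$ lies in $[0,1]$ and is an integer combination of $1$ and the at most $n$ numbers $\alpha e^*_S$ found at the minimizers. All the $y_i$ thus have polynomial bit length.
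\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:det}}]
\emph{Part (i).} The procedure makes $O(n^2)$ submodular minimizations. If $|G_k|\ge k$, nonnegativity of the slack gives $|I\cap G_k|\le\alpha ke_I\le\alpha|G_k|e_I$ for all $I$, so $G_k$ is certified. If the ordering begins with a certified $R_0$, then $G_k\supseteq R_0$ for all $k\ge|R_0|$ by \eqref{eq:seed}. The selected $k$ is then at least $|R_0|$, and $R_0$ is rejected.

Let $R^*$ be certified at level $\alpha/2$. Put $k=|R^*|$ and $G=G_k$. It suffices to show that $|G|\ge k$. This is clear if $R^*\subseteq G$, so let $d=|R^*\setminus G|\ge1$. Certification of $R^*$ gives $\alpha ke^*_S\ge2|S\cap R^*|$ for all $S$. Each $i\in R^*\setminus G$ was refused by the algorithm, so it belongs to a set $S_i$ whose final slack is below one. Let $S$ be the union of these $d$ sets. By \eqref{eq:subadd},
\[
d>\sigma(S)\ge2|S\cap R^*|-|S\cap G|\ge2d-|G\setminus R^*|.
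\]
Thus $|G\setminus R^*|>d$, and $|G|>k$.

\medskip
\emph{Part (ii).} We use the hardness of maximum coverage in the following form \citep[Theorem~5.3 and its proof]{feige}. Fix $\epsilon>0$. Given an integer $m$ and a family $B$ of $d$-element subsets of a universe of size $md$, it is NP-hard to distinguish the case in which some $m$ members partition the universe from the case in which any $m$ members cover at most a fraction $1-\exp(-1)+\epsilon$ of it. By duplicating the points we may assume $d\ge2$. Choose $\epsilon$ so that
\begin{equation}\label{eq:eps}
(1-\exp(-1)+\epsilon)(1+\epsilon)<c.
\end{equation}

Let $K\ge m+2$ be an integer and $A$ a new set of size $K-m-1$. Apply Lemma~\ref{lem:cover} on $V=A\cup B$ with the following terms. One term $u_0$ has $N_{u_0}=A$ and $\omega_{u_0}=1/(c\alpha)$. For each point $u$ of the universe, $N_u$ consists of the members of $B$ that contain $u$, and $\omega_u=1/(c\alpha dK)$. The total number of hypotheses is $n\le K+|B|+md$, so a polynomially large $K$ ensures that $n\le(1+\epsilon)K$.

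In the first case, let $R$ consist of $A$, $u_0$ and the $m$ members of a partition, so that $|R|=K$. A set $S\subseteq R$ that meets $A\cup\{u_0\}$ has $c\alpha e^*_S\ge1$. Any other $S\subseteq R$ has $c\alpha e^*_S=|S|/K$. Thus $R$ is certified at level $c\alpha$, and $k^*_{c\alpha}\ge K$.

In the second case, suppose that $R$ is certified at level $\alpha$ and $|R|\ge K$. Every $S\subseteq R$ then satisfies
\begin{equation}\label{eq:demand}
\alpha e^*_S\ge\frac{|S|}{|R|}\ge\frac{|S|}{(1+\epsilon)K}.
\end{equation}
A point $u$ of the universe has $\alpha e^*_{\{u\}}\le1/(2cK)$, and $2c>1+\epsilon$ by \eqref{eq:eps}. So no such point is in $R$, and $R$ contains at least $m$ members of $B$. For a set $S$ of $m$ of them,
\[
\alpha e^*_S\le\frac{(1-\exp(-1)+\epsilon)\,m}{cK}<\frac m{(1+\epsilon)K},
\]
contradicting \eqref{eq:demand}. An algorithm as in the statement would therefore return at least $K$ hypotheses in the first case and fewer in the second, and so would distinguish them.
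\end{proof}

\end{appendices}

\end{document}
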